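# ON THE OPTIMAL HIGH-PROBABILITY COMPLEXITY OF LORA-SGD UNDER GENERALIZED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank adaptation (LoRA) trains a weight update in the factorized form $BA$. Under finite-variance noise and sub-quadratic generalized smoothness, the best known guarantees for LoRA-SGD are $O(q^{-1}\epsilon^{-8})$ iterations to reach $\epsilon$-stationarity with probability $1-q$, and $O(\epsilon^{-10})$ in expectation. The known lower bound concerns only constant $q$. We determine the joint dependence on $\epsilon$ and $q$ up to constant factors. For unclipped LoRA-SGD on smooth losses, a two-level warm-up schedule needs $O(q^{-5/6}\epsilon^{-8})$ iterations when $q\ge\epsilon^{24}$. This is optimal among stepsizes in $[0,1]$ chosen before the current sample, and no nonincreasing schedule attains it. We give the sharp rate for all small $q$ and every curvature growth exponent $\alpha\in[0,2)$. When the stepsize may depend on the current sample, the complexity is $\Theta(\epsilon^{-8}+\epsilon^{-4}\log(1/q))$, and the lower bound also covers unbounded stepsizes and momentum. Finally, we improve the expected best-iterate complexity to the optimal $O(\epsilon^{-8})$.

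## 1 INTRODUCTION

LoRA (Hu et al., 2022) fine-tunes a pretrained model by minimizing $J(B,A)=F(BA)$, where $F$ is the loss as a function of the weight update. Both the curvature of $J$ and its gradient noise increase with the factors, which the algorithm does not keep bounded.

Anonymous (2026) analyzed LoRA-SGD with finite-variance noise under the condition $\|\nabla^2F\|\le\ell(\|\nabla F\|)$, where $\ell(u)=o(u^2)$. Their Theorem 5.1 gives an $\epsilon$-stationary iterate with probability $1-q$ in $O(q^{-1}\epsilon^{-8})$ steps. Their lower bound shows that $\epsilon^{-8}$ is necessary at constant confidence. The factor $q^{-1}$ is left unresolved, and it degrades their expected guarantee to $O(\epsilon^{-10})$. This leaves a basic question: *how many iterations does a single run of LoRA-SGD need to succeed with a prescribed probability?*

Two effects govern the answer. The first is *escape*: one rare sample can move the iterate to a much higher loss level. The second is *recovery*: the run can still succeed after such a jump, but the factors grow during the longer descent and amplify the noise. The earlier analysis counts every escape as a failure. We quantify recovery, and we show how to suppress escapes when the stepsize can react to the sample.

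We prove the following results.

- **Sharp complexity without clipping.** For $\ell(u)=L_0+L_1u^\alpha$, we determine the minimax failure probability of LoRA-SGD with stepsizes chosen before the current sample. A predetermined warm-up improves on $q^{-1}$ polynomially for $\alpha<1$ and logarithmically for $\alpha=1$. For $\alpha>1$, the factor $q^{-1}$ is necessary.
- **Sharp complexity with clipping.** Under the assumptions of Anonymous (2026), and within the stepsize class of their lower bound, we reduce $O(q^{-1}\epsilon^{-8})$ to $O(\epsilon^{-8}+\epsilon^{-4}\log(1/q))$ and prove a matching lower bound.
- **Optimal expected complexity.** Constant-stepsize LoRA-SGD has expected best-iterate complexity $O(\epsilon^{-8})$ for every sub-quadratic $\ell$.

## 2 RELATED WORK

**LoRA convergence theory.** Mu & Klabjan (2025) analyzed LoRA gradient descent without bounded factors. Wang et al. (2026) obtained $O(\epsilon^{-4})$ for that method, and $O(\epsilon^{-8})$ in expectation for the normalized momentum method LoRA-NSGDM, under global smoothness. The closest work is Anonymous (2026), whose setting we adopt. Shou & Lei (2026) subsequently obtained $O(\epsilon^{-8}\log^4(1/(\epsilon q)))$ for unclipped LoRA-SGD on finite sums whose individual losses are nonnegative and smooth. Theorem 4.3 shows that finite variance alone cannot give such a result.

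**High-probability stochastic optimization.** Sadiev et al. (2023) and Fatkhullin et al. (2025) used rare large samples to prove lower bounds for ordinary SGD with constant or nonincreasing stepsizes. We use the same mechanism, but must defeat policies that observe the jump and adapt to it. Clipping gives logarithmic confidence factors for smooth objectives (Cutkosky & Mehta, 2021). For smooth objectives with bounded gradients and finite-variance noise, Armacki et al. (2026) proved an asymptotic failure probability $\exp(-\Omega(T/\log^2T))$ for clipped SGD. Our clipping rule resembles a token bucket in network traffic control. It gives an online counterpart of mean estimators that are sub-Gaussian at many confidence levels at once (Devroye et al., 2016).

**Lower bounds for nonconvex stationarity.** Our base instance uses the zero-chains of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). The particular chain, and the use of a shallow slope to force factor growth, come from Anonymous (2026). A run of failed Bernoulli trials is a standard source of $\log(1/q)$ lower bounds; see El Bakkali El Kadi et al. (2025).

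## 3 PROBLEM SETUP

Matrices and pairs of matrices carry the Frobenius norm. Hessians carry the operator norm.

**LoRA objective and stationarity.** Write $V=(B,A)$, $J(V)=F(BA)$, and $M\circ V=(MA^\top,B^\top M)$. Then $\nabla J(V)=\nabla F(BA)\circ V$ and $\|M\circ V\|\le\|M\|\|V\|$. From a fixed $V_0$, LoRA-SGD runs

$$V_{t+1}=V_t-\eta_t\,g_t\circ V_t,\tag{1}$$

where $g_t$ is a stochastic gradient of $F$ at $X_t=B_tA_t$. Set

$$p_t=\nabla J(V_t),\qquad \mathcal G_T=\min_{0\le t<T}\|p_t\|,\qquad S_t=\sum_{j<t}\eta_j,\qquad R_0=\|V_0\|^2.$$

A run *fails* if $\mathcal G_T>\epsilon$. Let $\mathcal F_t$ contain all information available before $g_t$ is drawn, including internal randomness, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 3.1 (Lower boundedness).** $F_\star=\inf F$ is finite, and $J(V_0)-F_\star\le\Delta$ for some $\Delta>0$.

**Assumption 3.2 (Generalized smoothness).** $F\in C^2$ and $\|\nabla^2F(X)\|\le\ell(\|\nabla F(X)\|)$ for all $X$. Here $\ell$ is positive, continuous and nondecreasing, with $\ell(u)=o(u^2)$.

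**Assumption 3.3 (Finite variance).** $\mathbb E_tg_t=\nabla F(X_t)$ and $\mathbb E_t\|g_t-\nabla F(X_t)\|^2\le\sigma^2$.

Under the first two assumptions, Li et al. (2023) proved that $\|\nabla F\|^2\le2\ell(2\|\nabla F\|)(F-F_\star)$. On $\{F-F_\star\le y\}$, the gradient and Hessian norms are therefore at most the finite quantities

$$\overline G(y)=\sup\{u\ge0:u^2\le2\ell(2u)y\},\qquad \overline L(y)=\ell(2\overline G(y)).$$

**Stepsize classes.** A stepsize is *predictable* if $\eta_t$ is $\mathcal F_t$-measurable. It is *sample-dependent* if it may also depend on $g_t$.

**Constants.** The positive constants $c,C$ may change between occurrences. In upper bounds they depend only on $\Delta,R_0,\sigma,\ell$. In lower bounds they depend at most on $\alpha$. They never depend on $\epsilon,q,T$, the rank, or the dimensions.

## 4 LORA-SGD WITH PREDICTABLE STEPSIZES

Consider $\ell(u)=L_0+L_1u^\alpha$ with $0\le\alpha<2$. The case $\alpha=0$ is global smoothness, and $\alpha=1$ is $(L_0,L_1)$-smoothness. Put $\lambda=T\epsilon^8$. We show that the optimal failure probability has order

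$$q_\alpha(T,\epsilon)=\frac1\lambda\left(\frac1{D^2}+\frac{\epsilon^2}{D}\right),\qquad
D=\begin{cases}\lambda^{(1-\alpha)/(10-4\alpha)},&0\le\alpha<1,\\ \log\lambda,&\alpha=1,\\ 1,&1<\alpha<2.\end{cases}\tag{2}$$

### 4.1 Upper Bound

**Theorem 4.1 (Convergence with warm-up).** *Suppose Assumptions 3.1–3.3 hold. Let $0<\epsilon\le1$ and $H_0=10+\Delta+\sqrt{R_0}$.*

*(a) Every constant stepsize $\eta\ge4H_0/(\epsilon^2T)$ satisfies $\mathbb P(\mathcal G_T>\epsilon)\le C\eta\epsilon^{-6}$. The smallest such stepsize gives $C/\lambda$.*

*(b) Suppose $\ell(u)=L_0+L_1u^\alpha$ with $0\le\alpha\le1$. There are constants $c_0,\lambda_0>0$ such that, for $\lambda\ge\lambda_0$, the schedule*

$$\eta_t=\frac{12}{\epsilon^2T}\begin{cases}H_0,&t<\lfloor T/2\rfloor,\\ H,&t\ge\lfloor T/2\rfloor,\end{cases}\qquad H=c_0\lambda^{(2-\alpha)/(10-4\alpha)},$$

*lies in $[0,1]$ and satisfies $\mathbb P(\mathcal G_T>\epsilon)\le Cq_\alpha(T,\epsilon)$.*

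**Proof sketch.** One potential combines the loss, the factor norm, and the cumulative stepsize. Flattening it above a given level makes its Hessian globally bounded, so finite variance suffices to control its drift. The small initial steps make escapes rare. The larger later steps allow recovery from levels below $H$. The two terms in (2) correspond to reaching level $H$ through the linear and the bilinear part of the update of $BA$. The details are in Appendix B.

**Corollary 4.2 (Expected best iterate).** *Under Assumptions 3.1–3.3, the constant stepsize $\eta=T^{-3/4}$ gives $\mathbb E\,\mathcal G_T^2\le CT^{-1/4}$. Hence $O(\epsilon^{-8})$ iterations ensure $\mathbb E\,\mathcal G_T^2\le\epsilon^2$.*

### 4.2 Lower Bound

No use of the past trajectory improves on these predetermined schedules.

**Theorem 4.3 (Lower bound for predictable stepsizes).** *For each $\alpha\in[0,2)$ there are $L_\alpha,c,\lambda_0>0$ with the following property. For every $0<\epsilon\le1/144$ and $T\ge\lambda_0\epsilon^{-8}$, there is a rank-one instance satisfying Assumptions 3.1–3.3 with*

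$$\Delta=1,\qquad R_0=2,\qquad \sigma=2,\qquad \ell(u)=L_\alpha(1+u^\alpha),\tag{3}$$

*on which every predictable policy with $\eta_t\in[0,1]$ has $\mathbb P(\mathcal G_T>\epsilon)\ge c\,q_\alpha(T,\epsilon)$.*

**Proof sketch.** The iterates follow a shallow valley bordered by a plateau, on which finding a stationary point takes more than $T$ steps. The wall between them is as steep as generalized smoothness permits. For $0<\alpha<1$, the plateau has a large weight gradient in a direction invisible to both factors, which allows it to have large curvature. A truncated Pareto noise law makes the chance of crossing the wall proportional to the stepsize, for all steps large enough to matter. Appendix C contains the construction.

**Corollary 4.4 (Optimal iteration complexity).** *Consider the class (3), with $0<\epsilon\le1/144$ and $q$ below a constant depending on $\alpha$. The least horizon at which a predictable policy in $[0,1]$ guarantees failure probability at most $q$ has order*

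$$\epsilon^{-8}\times\begin{cases}
q^{-\frac{5-2\alpha}{6-3\alpha}}+(\epsilon^2/q)^{\frac{10-4\alpha}{11-5\alpha}},&0\le\alpha<1,\\[3pt]
q^{-1}\left(\log^{-2}(1/q)+\epsilon^2\log^{-1}(1/q)\right),&\alpha=1,\\[3pt]
q^{-1},&1<\alpha<2.\end{cases}$$

For $\alpha=0$, this is $q^{-5/6}\epsilon^{-8}$ when $q\ge\epsilon^{24}$, and $q^{-10/11}\epsilon^{-68/11}$ otherwise. A predetermined schedule must increase somewhere to achieve it.

**Proposition 4.5 (Necessity of warm-up).** *Let $0<\epsilon\le1/144$ and $\lambda\ge\lambda_0$. For every predetermined nonincreasing schedule in $[0,1]$, some instance of (3) with $\alpha=0$ has $\mathbb P(\mathcal G_T>\epsilon)\ge c/\lambda$.*

## 5 LORA-SGD WITH SAMPLE-DEPENDENT STEPSIZES

### 5.1 Upper Bound

We keep the update (1) and use one sample per iteration. Define

$$G=\overline G(4\Delta),\quad L=\overline L(4\Delta),\quad s^2=\sigma^2+G^2,\quad \varrho=\sqrt{R_0}+\frac{15\Delta}{\epsilon},\quad K=4L\varrho^2+G+\frac{\Delta}{\varrho^2},$$

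$$n=\left\lceil\frac{2\cdot10^5\varrho^2s^2}{\epsilon^2}\right\rceil,\qquad N=\left\lceil\max\left\{\frac{96K\Delta}{\epsilon^2},\log\frac1q\right\}\right\rceil,\qquad T=nN,\qquad \eta=\frac{12\Delta}{\epsilon^2T}.$$

Split the run into $N$ blocks of $n$ steps. At the start of each block, reset a budget to $\kappa_t=10ns^2$. Within the block, use

$$w_t=\min\left\{1,\frac{\sqrt{\kappa_t/2}}{\|g_t\|}\right\},\qquad \eta_t=\eta w_t,\qquad \kappa_{t+1}=\kappa_t+10s^2-w_t^2\|g_t\|^2,\tag{4}$$

with $w_t=1$ if $g_t=0$.

**Theorem 5.1 (Additive confidence cost).** *Under Assumptions 3.1–3.3, for every $\epsilon>0$ and $q\in(0,1)$, rule (4) satisfies*

$$\mathbb P\left(\frac1T\sum_{t<T}\|p_t\|^2\le\epsilon^2\right)\ge1-q.$$

*For $\epsilon$ below a threshold independent of $q$, all stepsizes lie in $[0,1]$ and, with a universal implied constant,*

$$T=O\left(\frac{L\Delta^5s^2}{\epsilon^8}+\frac{\Delta^2s^2}{\epsilon^4}\log\frac1q\right).$$

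Thus $O(\epsilon^{-8})$ iterations already give failure probability $\exp(-\epsilon^{-4})$.

**Proof sketch.** The budget bounds the total squared length of the clipped gradients in each block. Its logarithm controls the accumulated clipping bias. Each block then acts as a gradient step with sub-Gaussian error. Only the sum of the squared errors matters, so no union bound over blocks is needed. See Appendix D.

### 5.2 Lower Bound

Since $V=0$ is always stationary, any lower bound must restrict the method. Call a method *sign-preserving* if each update subtracts from each entry of $V$ a nonnegative combination of the current and past stochastic gradients of that entry. The coefficients may be arbitrarily large and may depend on everything observed. This class contains (1) with any $\eta_t\in[0,\infty)$. It also contains LoRA-NSGDM, Adam without weight decay, and separate stepsizes for the two factors.

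**Theorem 5.2 (Lower bound at every confidence level).** *Let $L,\Delta,\sigma\ge1$ and $0<\epsilon\le1/144$. There is a rank-one instance satisfying Assumptions 3.1–3.3 with $\ell\equiv L$ and $R_0=1$ on which any sign-preserving method with $\mathbb P(\mathcal G_T>\epsilon)\le q\le1/4$ requires*

$$T\ge c\left(\frac{L\Delta^5\sigma^2}{\epsilon^8}+\frac{\Delta^2\sigma^2}{\epsilon^4}\log\frac1q\right).$$

For $\ell\equiv L$ we have $s^2=\sigma^2+8L\Delta$. When $\sigma^2\ge L\Delta$ and $\epsilon$ is small, Theorems 5.1 and 5.2 therefore match in all of $L,\Delta,\sigma,\epsilon,q$.

## 6 CONCLUSION

The cost of confidence in LoRA-SGD depends on when the stepsize is chosen. Before the sample, the cost is polynomial, with an exponent determined by curvature growth. After the sample, it is additive and logarithmic. These are worst-case results: the schedules use the problem parameters, and the hard instances have high dimension. The warm-up guarantee concerns the best iterate, and its matching lower bound assumes $\eta_t\le1$.

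## A TECHNICAL TOOLS

### A.1 Derivative bounds and escape distance

Expanding the product $BA$ gives

$$\|B'A'-BA\|\le\|V\|\|V'-V\|+\tfrac12\|V'-V\|^2,\qquad \|\nabla^2J\|\le\|\nabla^2F\|\|V\|^2+\|\nabla F\|.\tag{5}$$

For $\ell(u)=L_0+L_1u^\alpha$, put $\beta=\alpha/(2-\alpha)$. The definitions give

$$\overline G(y)\le Cy^{(1+\beta)/2},\qquad \overline L(y)\le Cy^\beta\qquad(y\ge1).\tag{6}$$

For $y\ge8$, define the *escape distance* by $\rho(y)=y^{(1-\beta)/2}$ if $\alpha<1$, by $\rho(y)=\log y$ if $\alpha=1$, and by $\rho(y)=1$ if $\alpha>1$.

Let $\Psi(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $\Psi\in C^2$, $0\le\Psi'\le2$, and $|\Psi''|\le6$. Let $\Phi(z)=2+\arctan z$. Then

$$0.4<\Phi<3.6,\qquad 0<\Phi'\le1,\qquad |\Phi''|\le\Phi',\qquad |\Phi'''|\le2\Phi'.$$

### A.2 A base hard instance

For $H\ge1$ and $0<\epsilon\le1/144$, define

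$$x_H=\left(\frac{H}{24\epsilon}\right)^2,\qquad h_H(x)=\frac{2\epsilon\,\Psi(2-|x|/x_H)}{(1+x^2)^{1/4}},\qquad f_H(x)=\int_x^\infty h_H.$$

We have $x_H\ge36$, $|f_H'|\le2\epsilon$, $|f_H''|\le1$, and $0\le f_H\le8\epsilon\sqrt{2x_H}\le H/2$.

If $a\ge1$, $b\ge0$, and $x=ab\le x_H$, then $(a^2+b^2)^2\ge1+x^2$. Hence

$$h_H(x)\sqrt{a^2+b^2}\ge2\epsilon.\tag{7}$$

**Lemma A.1 (Two-chain instance).** *Let $H,\Lambda,\sigma\ge1$ and $0<\epsilon\le1/144$, and set*

$$\nu=\frac{48\epsilon^2}{H},\qquad k=\left\lfloor\frac{\Lambda H}{512\nu^2}\right\rfloor,\qquad \varpi=\frac{162\nu^2}{\sigma^2}.$$

*There is a $C^2$ function $W:\mathbb R^{(k+1)\times(k+1)}\to[0,H]$ with $\|\nabla^2W\|\le\Lambda$, and an unbiased oracle of variance at most $\sigma^2$, with the following property. From $B_0=0$ and $A_0=(1,0,\dots,0)$, every sign-preserving rank-one method satisfies*

$$\mathbb P(\mathcal G_T>\epsilon)\ge\max\{1-\varpi T/k,\ (1-\varpi)^T\}.$$

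*Moreover, $\varpi\le1/2$ and $k/\varpi\ge c\Lambda H^5\sigma^2\epsilon^{-8}$.*

*Proof.* Since $\nu\le1/432$, we have $k\ge\Lambda H/(1024\nu^2)\ge1$ and $\varpi\le1/2$. This proves the last sentence.

*The chain.* With $z_0=1$, let

$$\Xi(z)=\sum_{i=1}^k\big(4-\Psi(z_{i-1})\Phi(z_i)\big)\in[0,4k].$$

Its partial derivatives are

$$\partial_i\Xi=-\Psi(z_{i-1})\Phi'(z_i)-\mathbf 1_{\{i<k\}}\Psi'(z_i)\Phi(z_{i+1})\in[-9,0].$$

Its Hessian is tridiagonal, with absolute row sums at most $25+2+2<32$. If $z$ vanishes after coordinate $j$, then $\nabla\Xi(z)$ vanishes after coordinate $j+1$. If $z\ge0$ and $z_k=0$, the first $i$ with $z_i<1$ has $\partial_i\Xi\le-1/2$.

*The objective and oracle.* Set $\Xi_\nu(y)=(32\nu^2/\Lambda)\,\Xi(\Lambda y/(32\nu))$. Its range lies in $[0,H/4]$, its gradient is $\nu\nabla\Xi$, and its Hessian norm is at most $\Lambda$.

Let $x$ be the top-left entry of the matrix argument. Let $y$ and $y'$ be the remaining parts of its first column and first row. Define

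$$W=f_H(x)+\Xi_\nu(y)+\Xi_\nu(y').$$

The stated range and Hessian bounds follow.

At each query, draw $\mathsf b\sim\mathrm{Bernoulli}(\varpi)$. In each chain, find the coordinate just after the last nonzero one, taking the first coordinate for the zero vector. If it exists, multiply that gradient entry by $\mathsf b/\varpi$. Return all other entries exactly. This oracle is unbiased, with variance at most $2\cdot81\nu^2/\varpi=\sigma^2$.

*The trajectory.* Write $B=(b,\mathbf c)^\top$ and $A=(a,\mathbf d)$, so that $x=ab$, $y=a\mathbf c$, and $y'=b\mathbf d$. Every oracle entry is nonpositive. By induction, every factor entry is nonnegative and nondecreasing, and $a\ge1$.

A second induction shows that, after $j$ Bernoulli successes, the coordinates of $\mathbf c$ and $\mathbf d$ beyond $j$ have received only zero gradients. Those coordinates are therefore still zero.

Suppose fewer than $k$ successes have occurred. If $x\le x_H$, the signs give $\partial_bJ\le-ah_H(x)$ and $\partial_aJ\le-bh_H(x)$. Then $\|\nabla J\|\ge2\epsilon$ by (7). If $x>x_H$, use $\nabla_{\mathbf c}J=a\nabla\Xi_\nu(y)$ and $\nabla_{\mathbf d}J=b\nabla\Xi_\nu(y')$ to obtain

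$$\|\nabla J\|\ge\max\{a,b\}\,\nu/2>\sqrt{x_H}\,\nu/2=\epsilon.$$

Thus $\mathbb P(\mathcal G_T>\epsilon)\ge\mathbb P(\mathrm{Bin}(T,\varpi)<k)$. Markov's inequality and the event of no successes give the two bounds. □

## B PROOF OF THE UPPER BOUND FOR PREDICTABLE STEPSIZES

### B.1 A flattened potential

For $\varsigma\ge0$, define

$$Y(V,\varsigma)=8+J(V)-F_\star+\tfrac14\sqrt{1+\epsilon^2\|V\|^2}+\tfrac14\epsilon\varsigma,\qquad Y_t=Y(V_t,\epsilon S_t).$$

Then $Y_0\le H_0-1$, $Y_t\ge\epsilon^2S_t/4$, and $\|V\|\le4Y/\epsilon$. The square-root term has gradient norm at most $\epsilon/4$ and Hessian norm at most $\epsilon^2/4$. By (5), wherever $Y\le y$,

$$\|\nabla Y\|\le\frac{4y\overline G(y)}\epsilon+\epsilon,\qquad \|\nabla^2Y\|\le\frac{16y^2\overline L(y)}{\epsilon^2}+\overline G(y)+\epsilon^2.\tag{8}$$

Let $\tau=\inf\{t:\|p_t\|\le\epsilon\}$ and $\zeta=\inf\{t:Y_t\ge H_0\}$. Failure is the event $\{\tau\ge T\}$.

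**Lemma B.1 (Drift).** *Let $\varphi\in C^2$ be nondecreasing, with $\nabla^2(\varphi\circ Y)\preceq K_\varphi I$ everywhere for some $K_\varphi\ge0$. For predictable stepsizes, on $\{t<\tau\}$,*

$$\mathbb E_t\varphi(Y_{t+1})\le\varphi(Y_t)-\tfrac12\eta_t\varphi'(Y_t)\|p_t\|^2+K_\varphi\eta_t^2\left(\|p_t\|^2+\frac{8\sigma^2Y_t^2}{\epsilon^2}\right).$$

*Proof.* The increment of $(V,\varsigma)$ is $\eta_t(-g_t\circ V_t,\epsilon)$. Since $\|p_t\|>\epsilon$, its expected inner product with $\nabla Y$ is at most

$$\eta_t\left(-\|p_t\|^2+\epsilon\|p_t\|/4+\epsilon^2/4\right)\le-\eta_t\|p_t\|^2/2.$$

Its second moment is at most $\eta_t^2(2\|p_t\|^2+\sigma^2\|V_t\|^2)$. Apply Taylor's inequality to $\varphi\circ Y$ and use $\|V_t\|\le4Y_t/\epsilon$. □

**Lemma B.2 (First escape).** *If the first $T_1$ stepsizes equal $\eta$ and $\eta T_1\ge4H_0/\epsilon^2$, then $1\le\zeta\le T_1$ and $\mathbb P(\zeta\le\tau)\le C\eta\epsilon^{-6}$.*

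*Proof.* The bounds on $Y_0$ and $Y_t$ give $1\le\zeta\le\lceil4H_0/(\eta\epsilon^2)\rceil\le T_1$. The probability bound is trivial if $\eta>1$, so assume $\eta\le1$. Then $\zeta\le5H_0/(\eta\epsilon^2)$.

Take $\varphi(y)=\Psi(y-H_0+1)$. Its derivatives vanish above $H_0$, so (8) permits $K_\varphi=C\epsilon^{-2}$. For $t<\zeta\wedge\tau$ we have $\|p_t\|\le C/\epsilon$, and Lemma B.1 bounds the expected increase by $C\eta^2\epsilon^{-4}$. Since $\varphi(Y_0)=0$ and $\varphi(Y_\zeta)=1$,

$$\mathbb P(\zeta\le\tau)\le\mathbb E\varphi(Y_{\zeta\wedge\tau})\le\frac{5H_0}{\eta\epsilon^2}\cdot\frac{C\eta^2}{\epsilon^4}.\qquad\square$$

### B.2 Proof of Theorem 4.1

Part (a) follows from Lemma B.2 with $T_1=T$, because failure implies $\zeta\le\tau$.

For part (b), note that $H=c_0\lambda^{1/(5+\beta)}$. We choose $c_0$ small below. We then choose $\lambda_0\ge2$ large enough that $H\ge H_0$ and $\rho(H)\ge cD$. All stepsizes satisfy

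$$\eta_t\le12H\epsilon^6/\lambda=12c_0^{5+\beta}\epsilon^6H^{-4-\beta},\tag{9}$$

so they are at most one. Each phase has at least $T/3$ steps. Lemma B.2 thus gives $\zeta\le\lfloor T/2\rfloor$ and $\mathbb P(\zeta\le\tau)\le C/\lambda$. Also $Y_T\ge H$, so $\zeta'=\inf\{t:Y_t\ge H\}$ lies in $[\zeta,T]$.

**Recovery.** Take $\varphi(y)=\int_0^y(1-\Psi(z/H-1))\,dz$. This function is concave, equals $y$ for $y\le H$, and is constant for $y\ge2H$. By (6) and (8), we may take $K_\varphi=CH^{2+\beta}\epsilon^{-2}$.

For $t<\tau\wedge\zeta'$, the inequality $\|p_t\|>\epsilon$ bounds the drift in Lemma B.1 by

$$\eta_t\|p_t\|^2\left(-\tfrac12+C\eta_tH^{4+\beta}\epsilon^{-6}\right).$$

By (9), this is nonpositive for small $c_0$. Hence $\varphi(Y_{t\wedge\tau\wedge\zeta'})$ is a bounded nonnegative supermartingale. It reaches $H$ whenever the run fails. Optional stopping from time $\zeta$, with $\varphi(y)\le y$, gives

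$$\mathbb P(\mathcal G_T>\epsilon)\le\mathbb E\left[\mathbf 1_{\{\zeta\le\tau\}}\min\left\{1,\frac{Y_\zeta}{H}\right\}\right]\le\mathbb E\left[\mathbf 1_{\{\zeta\le\tau\}}\min\left\{1,\frac{\rho(Y_\zeta)^2}{\rho(H)^2}\right\}\right].\tag{10}$$

The last step uses that both $\rho(y)$ and $y/\rho(y)^2$ are nondecreasing on $[8,\infty)$.

**Size of the escape.** By (6), $\rho'(y)\overline G(y)\le C$. The map $X\mapsto\rho(8+F(X)-F_\star)$ is therefore globally $C$-Lipschitz.

Let $z=\eta_{\zeta-1}\|g_{\zeta-1}\|$. Since $\|V_{\zeta-1}\|\le4H_0/\epsilon$, (5) gives

$$\|X_\zeta-X_{\zeta-1}\|\le C(z+z^2)\epsilon^{-2},\qquad \epsilon\|V_\zeta\|\le C(1+z).$$

Moreover, $\epsilon^2S_\zeta\le6H_0$ and $\rho'\le1$. It follows that

$$\rho(Y_\zeta)\le C\left(1+z\epsilon^{-2}+z^2\epsilon^{-2}\right).$$

For nonnegative numbers, $\min\{1,(a_1+a_2+a_3)^2\}\le3(a_1^2+a_2^2+a_3)$. Thus

$$\min\left\{1,\frac{\rho(Y_\zeta)^2}{\rho(H)^2}\right\}\le\frac{C}{\rho(H)^2}+Cz^2\left(\frac{\epsilon^{-4}}{\rho(H)^2}+\frac{\epsilon^{-2}}{\rho(H)}\right).$$

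Finally, $\mathbb E_t\|g_t\|^2\le\sigma^2+\overline G(H_0)^2$ on $\{t<\zeta\}$. Hence

$$\mathbb Ez^2\le\mathbb E\sum_{t<\zeta}\eta_t^2\|g_t\|^2\le CT\eta_0^2\le C\epsilon^4/\lambda.$$

Substitution into (10) bounds the failure probability by $C\lambda^{-1}\big(\rho(H)^{-2}+\epsilon^2\rho(H)^{-1}\big)\le Cq_\alpha(T,\epsilon)$. □

### B.3 Proof of Corollary 4.2

For every $z\in(0,1]$,

$$\mathbb P(\mathcal G_T^2>z)\le CT^{-3/4}z^{-3}.$$

This is Theorem 4.1(a) when $z\ge4H_0T^{-1/4}$. Otherwise it holds trivially once $C\ge(4H_0)^3$. Since $\mathcal G_T^2\le\|p_0\|^2\le\overline G(\Delta)^2R_0$,

$$\mathbb E\mathcal G_T^2\le\int_0^1\min\{1,CT^{-3/4}z^{-3}\}\,dz+\|p_0\|^2\,\mathbb P(\mathcal G_T>1)\le CT^{-1/4}.\qquad\square$$

## C PROOF OF THE LOWER BOUND FOR PREDICTABLE STEPSIZES

Let $C_1$ be a large constant, and set

$$(H,\Lambda)=\begin{cases}\big((C_1\lambda)^{1/(5+\beta)},\ H^\beta\big),&\alpha<1,\\ \big((C_1\lambda)^{1/5},\ 1\big),&\alpha\ge1.\end{cases}$$

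Take $W$ from Lemma A.1 with these parameters and variance one. Since $\Lambda H^5=C_1\lambda$, we can choose $C_1$ so that $H\ge8$ and $\varpi T/k\le1/2$ for all $\lambda\ge1$.

Put $u=\rho(H)$ and $\omega=\sqrt{H/\Lambda}$. Then $1\le u\le\omega$, and $u\le CD$ for $\lambda\ge3$.

### C.1 The wall and the plateau

**Lemma C.1 (Steep wall).** *There is a nondecreasing $P\in C^2([0,\infty))$ that equals $0$ on $[0,u]$, equals $H$ on $[2u,\infty)$, and satisfies*

$$|P''|+P'/u\le C(1+P')^\alpha.$$

*Proof.* Let $\gamma$ be the maximal solution of $\gamma'=(1+\gamma)^\alpha$ with $\gamma(0)=0$. For $\mu\ge0$ in its domain, set $P(0)=0$ and

$$P'(r)=\gamma\big(\mu\sin^2(\pi r/u)\big)\,\mathbf 1_{[u,2u]}(r).$$

This derivative is $C^1$, and $|P''|\le(\pi\mu/u)(1+P')^\alpha$. Convexity gives $\gamma(t)\le t\gamma'(t)$, so $P'\le\mu(1+P')^\alpha$. It remains to find $\mu\le Cu$ with $P(2u)=H$.

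The value $P(2u)$ is continuous in $\mu$, vanishes at $\mu=0$, and is at least $(u/2)\gamma(\mu/2)$.

- If $\alpha<1$, then $\gamma(t)\ge((1-\alpha)t)^{1/(1-\alpha)}$ and $u^{(2-\alpha)/(1-\alpha)}=H$. Thus $P(2u)\ge H$ at $\mu=Cu$.
- If $\alpha=1$, then $\gamma(t)=e^t-1$. Thus $P(2u)\ge H$ at $\mu=4u$.
- If $\alpha>1$, then $u=1$. As $\mu\uparrow1/(\alpha-1)$, the integrand increases to $|\cos\pi r|^{-2/(\alpha-1)}-1$, whose integral is infinite.

The intermediate value theorem completes each case. □

For a matrix $X'$ and a scalar $w$, define the plateau

$$U(X',w)=5H\Phi(w/\omega)+\Phi'(w/\omega)W(X')\in[2H,19H].$$

We have $\|\nabla W\|\le\sqrt{2\Lambda H}$. Abbreviating $\Phi'=\Phi'(w/\omega)$, differentiation gives

$$\partial_wU\ge4\sqrt{\Lambda H}\,\Phi',\qquad \|\nabla U\|\le8\sqrt{\Lambda H},\qquad \|\nabla^2U\|\le9\Lambda\Phi'.\tag{11}$$

For the last bound, the $ww$, mixed, and $X'X'$ blocks have norms at most $7\Lambda\Phi'$, $\sqrt2\Lambda\Phi'$, and $\Lambda\Phi'$.

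### C.2 The global objective and oracle

The objective depends on three diagonal blocks of $X$. The first is $3\times3$; call its top-left entry $x$ and its other eight entries $Z$. The second is $X'$, and the third is the scalar $w$.

Let $f,h,x_*$ denote $f_H,h_H,x_H$ at $H=1$, so that $x_*=(24\epsilon)^{-2}$. Define

$$F(X)=f(x)+\psi\cdot\big(U(X',w)-f(x)\big),\qquad \psi=P(\|Z\|)/H.$$

Then $F\in C^2$, $F\ge0$, and $F(0)\le1/2$.

**Generalized smoothness.** Since $H\le U-f\le19H$, the $Z$- and $w$-derivatives give

$$\|\nabla F\|\ge\max\{P',\ \psi\Phi'\sqrt{\Lambda H}\}.$$

The Hessian of $P(\|Z\|)$ has norm at most $|P''|+P'/u$. The cross terms in $\nabla^2F$ have norm at most $2(P'/H)(8\sqrt{\Lambda H}+1)\le18P'/\omega$. Using (11) and $\omega\ge u$,

$$\|\nabla^2F\|\le1+9\psi\Phi'\Lambda+37\big(|P''|+P'/u\big).$$

For $\alpha\ge1$, the second term is at most $9$. For $\alpha<1$, we have $\Lambda=(\Lambda H)^{\alpha/2}$ and $\psi\Phi'\le1$, so $\psi\Phi'\Lambda\le\|\nabla F\|^\alpha$. Lemma C.1 now yields $\|\nabla^2F\|\le L_\alpha(1+\|\nabla F\|^\alpha)$, with $L_\alpha$ depending only on $\alpha$.

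**Initialization.** Set $B_0=0$. Let $A_0$ have a one in the first coordinate of each of the first two blocks, and zeros elsewhere. Thus $R_0=2$. All oracle outputs below are block diagonal, so the two factors of $w$ remain zero forever.

**Oracle.** Define $v>0$, $\theta$, and $M$ by

$$16x_*^2(2v^2+v^4)=u^2,\qquad \theta=\frac{x_*}{16T},\qquad M=\frac{72v}{\theta}.$$

Let $\xi$ be symmetric, with $|\xi|\le M$ and

$$\mathbb P(|\xi|\ge z)=\min\{1,1/(Mz)\}\qquad(0<z\le M).$$

Integrating the tail gives $\mathbb E\xi^2\le2$. For $y\in\mathbb R^2$, let $\mathbf n(y)$ be $y/\|y\|$ rotated by a right angle, with $\mathbf n(0)=(1,0)$. Let $y,y'\in\mathbb R^2$ be the entries below and to the right of $x$ in the first block. The oracle returns $\nabla F$ plus the following error.

- If $\|Z\|\le u$ and $x\ge x_*/4$, add $\xi\mathbf n(y)$ in the positions of $y$ and $\xi\mathbf n(y')$ in those of $y'$.
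- If $\|Z\|\ge2u$, add the error of the oracle for $W$ in the second block.
- Otherwise, add nothing.

This oracle is unbiased and has variance at most $4$.

Suppose the run jumps directly from $\|Z\|\le u$ to $\|Z\|\ge2u$ at its first exit from the former region. The factors of the second block are then still at their initial values. From then on, the first block has zero gradient and stays fixed. Since $w=0$, the second block runs the instance of Lemma A.1. Conditionally on the history at the jump, all remaining iterates before time $T$ are nonstationary with probability at least $1/2$.

### C.3 Dynamics in the valley

Write the factors of the first block as $(b,\mathbf c)$ and $(a,\mathbf d)$, with $\mathbf c,\mathbf d\in\mathbb R^2$. Let $\tilde\eta_t=\eta_t\mathbf 1_{\{x_t\ge x_*/4\}}$. The column noise is orthogonal to $\mathbf c$, and the row noise is orthogonal to $\mathbf d$. Hence, while $\|Z\|\le u$,

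$$\begin{aligned}a^+&=a+\eta h(x)b,&\quad \|\mathbf c^+\|^2&=\|\mathbf c\|^2+a^2\tilde\eta^2\xi^2,\\ b^+&=b+\eta h(x)a,&\quad \|\mathbf d^+\|^2&=\|\mathbf d\|^2+b^2\tilde\eta^2\xi^2.\end{aligned}\tag{12}$$

Since $0\le\eta h\le1$, we retain $a\ge1$, $b\ge0$, and $0\le a-b\le1$. Thus $a^2+b^2\le1+2x\le\sqrt{5(1+x^2)}$. Together with (7), this gives, for $x\le x_*$,

$$2\epsilon\le h(x)\sqrt{a^2+b^2}\le3\epsilon.\tag{13}$$

In particular, these iterates are nonstationary, and

$$0\le x^+-x\le\tfrac32\eta h(x)(a^2+b^2)\le\tfrac92\eta\epsilon\sqrt{3x_*}\le\eta.\tag{14}$$

Define

$$Q_t=\sum_{j<t}\tilde\eta_j^2\xi_j^2,\qquad \zeta=T\wedge\inf\{t:Q_t>v^2\text{ or }x_t\ge x_*/2\}.$$

For $x\in[x_*/4,x_*]$, both $a$ and $b$ lie in $[\sqrt{x_*}/3,\,2\sqrt{x_*}]$, because $x_*\ge36$. Also

$$\|Z\|^2=a^2\|\mathbf c\|^2+b^2\|\mathbf d\|^2+\|\mathbf c\|^2\|\mathbf d\|^2.$$

Induction using (12) and (14) shows that, for $t\le\zeta$, we have $x_t\le x_*$ and

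$$\tfrac1{81}x_*^2(2Q_t+Q_t^2)\le\|Z_t\|^2\le16x_*^2(2Q_t+Q_t^2).\tag{15}$$

Indeed, for $t<\zeta$ the upper bound gives $\|Z_t\|\le u$, so (12) applies to the next step.

If $\tilde\eta_t|\xi_t|\ge72v$ for some $t<\zeta$, then $\zeta=t+1$, and the lower bound in (15) gives $\|Z_\zeta\|\ge2u$. Call this event a *landing*, and let $\mathsf p$ be its probability. The failure probability is at least $\mathsf p/2$.

### C.4 Proof of Theorem 4.3

Because $\tilde\eta_t$ is predictable, the conditional landing probability at a step $t<\zeta$ is

$$\pi_t=\mathbf 1_{\{\tilde\eta_t\ge\theta\}}\min\left\{1,\frac{\tilde\eta_t\theta}{(72v)^2}\right\}.$$

Landings at different times are disjoint, so $\mathsf p=\mathbb E\sum_{t<\zeta}\pi_t$.

Put $\Gamma=x_*\theta/(16v^2)=T\theta^2/v^2$. The equation defining $v$ gives $v^{-2}\asymp x_*^2/u^2+x_*/u$, with universal constants. Therefore

$$\Gamma\asymp\frac1\lambda\left(\frac1{u^2}+\frac{\epsilon^2}u\right).\tag{16}$$

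Choose $\lambda_0$ so that $\Gamma\le1/8$.

**Exit through the noise.** If $\tilde\eta_t\ge\theta$, integrating the tail of $\xi$ gives

$$\mathbb E_t\min\{1,\tilde\eta_t^2\xi_t^2/v^2\}\le\min\{1,2\tilde\eta_t/(Mv)\}\le144\pi_t.$$

If $\tilde\eta_t<\theta$, the same expectation is at most $2\tilde\eta_t^2/v^2$. On $\{Q_\zeta>v^2\}$ these truncated terms sum to at least one. Hence

$$\mathbb P(Q_\zeta>v^2)\le144\mathsf p+2\Gamma\le144\mathsf p+\tfrac14.\tag{17}$$

**Exit along the valley.** On $\{x_\zeta\ge x_*/2\}$, (14) gives

$$\sum_{t<\zeta}\tilde\eta_t\ge x_*/4-1\ge x_*/8.$$

Steps smaller than $\theta$ contribute at most $T\theta=x_*/16$. The others give $\sum_{t<\zeta}\pi_t\ge\min\{1,\Gamma/72^2\}$. Thus

$$\mathsf p\ge\min\{1,\Gamma/72^2\}\;\mathbb P(x_\zeta\ge x_*/2).\tag{18}$$

**Conclusion.** If neither exit occurs, the run fails by (13). At least one of the following three cases holds.

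1. Neither exit occurs with probability at least $1/4$. The failure probability is then at least $1/4$.
2. $\mathbb P(Q_\zeta>v^2)\ge1/2$. Then (17) gives $\mathsf p\ge1/576$.
3. $\mathbb P(x_\zeta\ge x_*/2)\ge1/4$. Then (18) gives $\mathsf p\ge c\min\{1,\Gamma\}$.

In every case the failure probability is at least $c\min\{1,\Gamma\}$. Equation (16) and $u\le CD$ complete the proof. □

*Proof of Corollary 4.4.* For $\lambda\ge\lambda_0$, Theorems 4.1 and 4.3 show that the minimax failure probability has order (2). For smaller $\lambda$ it is bounded below by a positive constant, since a run can be padded with zero steps. It remains to invert the decreasing function (2).

For $\alpha<1$, its two terms are $\lambda^{-(6-3\alpha)/(5-2\alpha)}$ and $\epsilon^2\lambda^{-(11-5\alpha)/(10-4\alpha)}$. For $\alpha=1$, it lies between $1/(\lambda\log^2\lambda)$ and $2/\lambda$, so the solution has $\log\lambda\asymp\log(1/q)$. For $\alpha>1$, it has order $1/\lambda$. These give the three expressions. □

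### C.5 Proof of Proposition 4.5

Use the same construction with $\alpha=0$, $\Lambda=1$, $H=8+60\epsilon^2S_T$, and $u=\sqrt H$. Replace $W$ by the scalar function $f_H$ with exact gradients.

After a landing, the two scalar factors of the second block obey (13) with $h_H$ as long as their product is at most $x_H$. Their sum increases by at most $5\epsilon\eta_t$ per step. It therefore stays below $1+5\epsilon S_T\le2\sqrt{x_H}$, so their product never exceeds $x_H$. Every landing now causes failure.

If $S_T\le72x_*$, then $H\le16$, and Section C.4 gives failure probability at least $c/\lambda$.

Otherwise $H\le124\epsilon^2S_T$, and we define the oracle with $\theta=S_T/(2T)$. For $t<\zeta$, (12) and (13) give

$$2\epsilon S_t\le a_t+b_t\le3\sqrt{x_*},$$

so $S_t\le36x_*\le S_T/2$. Monotonicity of the schedule implies $\eta_t\ge(S_T-S_t)/T\ge\theta$.

There are thus no positive steps $\tilde\eta_t$ below $\theta$ before $\zeta$. Consequently, $\mathbb P(Q_\zeta>v^2)\le144\mathsf p$, and (18) holds with

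$$\Gamma=\frac{x_*\theta}{16v^2}\ge\frac{c\,x_*^3S_T}{TH}\ge\frac c\lambda.$$

The same three cases complete the proof. □

## D PROOF OF THE UPPER BOUND FOR SAMPLE-DEPENDENT STEPSIZES

### D.1 Concentration within a block

**Lemma D.1 (Sub-Gaussian block error).** *Let $g_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_t\|g_t\|^2\le s^2$ for $0\le t<n$. Define $w_t$ by (4), starting from $\kappa_0=10ns^2$. For $\mathcal F_t$-measurable linear maps $\mathcal A_t$ of norm at most one, set*

$$\chi=\frac1{400ns^2}\max_{k\le n}\Big\|\sum_{t<k}\mathcal A_t(w_tg_t-\mathbb E_tg_t)\Big\|^2.$$

*Then $\mathbb E[e^{\chi/2}\mid\mathcal F_0]\le3$.*

*Proof.* Scale to $s=1$, condition on $\mathcal F_0$, and fix $x\ge1$. The budget recursion gives

$$10\le\kappa_t\le20n,\qquad \sum_{t<n}w_t^2\|g_t\|^2\le20n.$$

*Bias.* Let $y_t=w_t^2\|g_t\|^2/\kappa_t\in[0,1/2]$ and $Q=\sum_{t<n}1/\kappa_t$. Since $\kappa_{t+1}/\kappa_t\ge(1+10/\kappa_t)(1-y_t)$,

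$$\log\kappa_{t+1}-\log\kappa_t\ge5/\kappa_t-2y_t.$$

Summing gives $5Q\le\log2+2\sum_ty_t$.

Also $\mathbb E_te^{y_t}\le1+2\mathbb E_ty_t\le e^{2/\kappa_t}$, so $\mathbb E\exp(\sum_ty_t-2Q)\le1$. With probability at least $1-e^{-x}$, we have $\sum_ty_t\le2Q+x$, and hence $Q\le3x$.

The inequality $(a-b)_+\le a^2/(4b)$ gives $\|\mathbb E_t(1-w_t)g_t\|\le(8\kappa_t)^{-1/2}$. On the preceding event, Cauchy–Schwarz bounds the total bias by $\sqrt{nQ/8}\le\sqrt{nx}$.

*Martingale part.* Let $d_t=\mathcal A_t(w_tg_t-\mathbb E_t[w_tg_t])$ and $M_k=\sum_{t<k}d_t$. Then $\mathbb E_t\|d_t\|^2\le1$ and $\sum_t\|d_t\|^2\le42n$. We apply the self-normalization argument of Bercu & Touati (2008) to a smoothed norm.

Set $\mu=\frac15\sqrt{x/n}$ and $\phi(M)=\sqrt{1+\mu^2\|M\|^2}$. Then $\|\nabla\phi\|\le\mu$ and $\|\nabla^2\phi\|\le\mu^2$. With $v_t=\langle\nabla\phi(M_t),d_t\rangle$,

$$\phi(M_{t+1})-\phi(M_t)-\mu^2\|d_t\|^2\le v_t-v_t^2/2.$$

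For all real $v$, we have $e^{v-v^2/2}\le1+v+v^2/2$. It follows that

$$\exp\Big(\phi(M_k)-1-\mu^2\sum_{t<k}\|d_t\|^2-k\mu^2/2\Big)$$

is a nonnegative supermartingale starting at one. By its maximal inequality, with probability at least $1-e^{-x}$,

$$\max_k\|M_k\|\le\mu^{-1}(1+x+42.5\mu^2n)\le19\sqrt{nx}.$$

Combining the two parts gives $\mathbb P(\chi>x)\le2e^{-x}$ for $x\ge1$. Integration yields $\mathbb Ee^{\chi/2}\le e^{1/2}+2e^{-1/2}<3$. □

### D.2 Proof of Theorem 5.1

Let $h=\eta n$ and $S=hN=12\Delta/\epsilon^2$. Then $h\le1/(8K)$.

**A smooth region.** Define

$$\Omega_0=\{J-F_\star\le2\Delta,\ \|V\|\le\varrho\},\qquad \Omega=\{J-F_\star\le4\Delta,\ \|V\|\le2\varrho\}.$$

By (5), $\|\nabla^2J\|\le K$ on $\Omega$. Since $G^2\le8L\Delta$, we have $\|\nabla J\|^2\le2K\Delta$ on $\Omega_0$.

Every ball of radius $r=\sqrt{\Delta/K}<\varrho$ centered in $\Omega_0$ lies in $\Omega$. Indeed, along a radius and up to any first exit from $\Omega$, the loss increases by at most $\sqrt{2K\Delta}\,r+Kr^2/2<2\Delta$. This rules out an exit.

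**The good event.** Let $I_t=\mathbf 1_{\{V_t\in\Omega\}}$. In block $j$, apply Lemma D.1 to the vectors $I_tg_t$ and the maps $\mathcal A_tM=I_t\,(M\circ V_t)/(2\varrho)$. Call the resulting variable $\chi_j$, and set $e_j=40\varrho s\sqrt{\chi_j/n}$.

As long as the iterates of the block lie in $\Omega$, these auxiliary weights equal the actual weights. The corresponding partial sums of $w_tg_t\circ V_t-p_t$ then have norm at most $ne_j$.

Iterated conditioning gives $\mathbb E\exp(\sum_j\chi_j/2)\le3^N$. With probability at least $1-e^{-N}\ge1-q$, we therefore have $\sum_j\chi_j\le5N$, and hence

$$h\sum_je_j^2\le8000\varrho^2s^2S/n\le\Delta/2.\tag{19}$$

The rest of the argument is deterministic on this event.

**One block.** Suppose block $j$ starts at $\bar V\in\Omega_0$ with gradient $\bar p_j$. Let $\delta=\frac87h(\|\bar p_j\|+e_j)$. We have $h\|\bar p_j\|\le\sqrt2\,r/8$ and $he_j\le r/4$, so $\delta\le r$.

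If all iterates so far in the block are within $\delta$ of $\bar V$, the next is within

$$h(\|\bar p_j\|+K\delta+e_j)\le\delta.$$

The whole block, including its endpoint $\bar V^+$, thus stays in this ball. In particular,

$$\|p_t-\bar p_j\|\le K\delta\le(\|\bar p_j\|+e_j)/7.\tag{20}$$

Therefore $\bar V^+=\bar V-h(\bar p_j+v)$ for some $v$ with $\|v\|\le(\|\bar p_j\|+8e_j)/7$. Smoothness on the ball gives

$$J(\bar V^+)\le J(\bar V)-\tfrac h2\|\bar p_j\|^2+\tfrac h2\|v\|^2\le J(\bar V)-\tfrac h4\|\bar p_j\|^2+2he_j^2.\tag{21}$$

**Induction over blocks.** Sum (21) over the completed blocks and use (19). At the next block start, $J-F_\star\le2\Delta$ and $h\sum_j\|\bar p_j\|^2\le8\Delta$. By Cauchy–Schwarz, the factor norm there is at most

$$\sqrt{R_0}+\tfrac87\sqrt S\left(\sqrt{8\Delta}+\sqrt{\Delta/2}\right)\le\varrho.$$

Since $V_0\in\Omega_0$, every block starts in $\Omega_0$. Finally, (20) gives $\|p_t\|^2\le\frac{65}{49}(\|\bar p_j\|^2+e_j^2)$, so

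$$\frac1T\sum_{t<T}\|p_t\|^2\le\frac{65}{49}\cdot\frac{8.5\Delta}{S}\le\epsilon^2.$$

For small $\epsilon$, we have $\varrho\le16\Delta/\epsilon$ and $1\le K\le6L\varrho^2$, and both ceilings cost at most a factor of two. The bounds on $\eta_t$ and $T=nN$ follow. □

## E PROOF OF THE LOWER BOUND FOR SAMPLE-DEPENDENT STEPSIZES

*Proof of Theorem 5.2.* Apply Lemma A.1 with $H=\Delta$ and $\Lambda=L$. Failure probability at most $q\le1/4$ requires

$$T\ge\frac{3k}{4\varpi}\ge\frac{cL\Delta^5\sigma^2}{\epsilon^8}.$$

It also requires $q\ge(1-\varpi)^T\ge e^{-2\varpi T}$, so

$$T\ge\frac{\log(1/q)}{2\varpi}\ge\frac{c\Delta^2\sigma^2}{\epsilon^4}\log\frac1q.$$

Averaging the two inequalities proves the theorem. □

## F COMPARISON WITH EXISTING LORA-SGD GUARANTEES

All rows assume only unbiased gradients of finite variance. The warm-up rows concern the best iterate. The sample-dependent upper bound controls the average squared gradient, as does Theorem 5.1 of Anonymous (2026).

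| Setting | Anonymous (2026) | This paper |
|---|---|---|
| Predictable, globally smooth, $q\ge\epsilon^{24}$ | $O(q^{-1}\epsilon^{-8})$ | $\Theta(q^{-5/6}\epsilon^{-8})$ |
| Predictable, $0\le\alpha\le1$, all small $q$ | $O(q^{-1}\epsilon^{-8})$ | Sharp rates of Corollary 4.4 |
| Predictable, $1<\alpha<2$ | $O(q^{-1}\epsilon^{-8})$ and $\Omega(\epsilon^{-8})$ | $\Theta(q^{-1}\epsilon^{-8})$ |
| Sample-dependent, sub-quadratic $\ell$ | $O(q^{-1}\epsilon^{-8})$ and $\Omega(\epsilon^{-8})$ | $\Theta(\epsilon^{-8}+\epsilon^{-4}\log(1/q))$ |
| Constant stepsize, $\mathbb E\mathcal G_T^2\le\epsilon^2$ | $O(\epsilon^{-10})$ | $\Theta(\epsilon^{-8})$ |

The lower bound in the last row follows from Markov's inequality and Theorem 5.2 at accuracy $2\epsilon$.
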